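# Open Pit Scheduling Under Partial Integrality and Capacity Constraints: One Phase Is Polynomial, Two Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bench-phase scheduling for open pit mines, a cluster of blocks may be extracted over several periods, but it may be started only once its predecessors are finished. We ask which of these *partial integrality* models are hard when the number of phases is small. For one phase with $n$ clusters and $T$ periods, under upper and lower limits on mined tonnage and on one resource at each destination, we compute an optimal schedule by solving $O(nT^2\log n)$ linear programs. The same bound holds for Lane's mine–mill–refinery cutoff grade problem in discrete time, with finitely many grades per increment. To our knowledge, this is the first exact polynomial-time algorithm for that problem. In contrast, scheduling two phases is NP-hard, even if the only side constraints are constant mining and mill capacities. Scheduling one phase becomes NP-hard if we add flow-balance constraints, blending constraints, or a limit on the contaminant milled. All four hard cases are polynomial if clusters must be extracted whole.

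**Keywords:** open pit mining • production scheduling • cutoff grades • supermodularity • computational complexity

## 1. Introduction

An open pit mine is excavated in a few large volumes called *phases*. Each phase is mined from the top down, one horizontal *bench* at a time. A production schedule says how far each phase advances in each period and where the extracted material goes. The two decisions interact: a mine that advances faster than its mill can process reaches deeper ore sooner, but discards ore on the way.

Rivera Letelier et al. (2020) solve this problem to near optimality on real mines by mixed-integer programming. Their base instances have four phases and capacity constraints. Their extended instances add one of four features: more phases, minimum processing, flow balance, or blending. Although the final gaps are small, branch-and-bound terminates within four hours on only 6 of the 20 instances.

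It is natural to ask which of these features make the problem hard. The usual argument for hardness in mine planning, through the precedence-constrained knapsack problem, gives no answer because it needs many mutually unrelated blocks. Indeed, if every bench-phase had to be extracted within one period, dynamic programming would solve the problem in polynomial time for any fixed number of phases. However, the model lets a bench-phase span several periods. The state of the mine is then continuous, and that dynamic program is no longer finite.

In this article, we settle the question for each of the four features, taking the one-phase problem as the starting point. That problem is solvable in polynomial time, and it remains so with minimum processing constraints. Each of the other three features makes it NP-hard. The algorithm also solves the cutoff grade problem of Lane (1964), in the discrete form defined below.

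## 2. Formulating the Scheduling Problems

### 2.1. Definitions and Notation

We follow the notation of Rivera Letelier et al. (2020). The set $\mathcal B$ of blocks is partitioned into a set $\mathcal C$ of clusters, which carries a partial order $\prec$. Block $b$ has tonnage $q_b>0$ and lies in cluster $c(b)$. Sending it to destination $d\in\mathcal D$ in period $t\in\{1,\dots,T\}$ yields $p_{b,d,t}$. All data are rational and are listed period by period.

Let $x_{c,t}$ be the fraction of cluster $c$ extracted in period $t$, and let $y_{b,d,t}$ be the fraction of block $b$ sent to $d$ in that period. A *schedule* is a solution of

$$\sum_{d}y_{b,d,t}=x_{c(b),t},\qquad y\ge0,\qquad w_{c,t}:=\sum_{\tau\le t}x_{c,\tau}\le1,\tag{1}$$

$$w_{c,t}>0\ \Longrightarrow\ w_{c',t}=1\qquad\text{whenever }c'\prec c.\tag{2}$$

Its *value* is $\sum p_{b,d,t}y_{b,d,t}$. Condition (2) is *partial integrality*. Under *full integrality*, we also require $x$ to be binary.

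In a *$k$-phase instance*, the clusters are the bench-phases $Cl_{i,j}$, for phases $i\le k$ and benches $j\le N$. The order is generated by $Cl_{i,j}\prec Cl_{i,j+1}$ and $Cl_{i,j}\prec Cl_{i+1,j}$. Thus, the clusters of a one-phase instance form a chain.

### 2.2. Side Constraints

Let $X_t=\sum_bq_bx_{c(b),t}$ be the tonnage mined in period $t$. A *capacity instance* has the side constraints

$$L_t\le X_t\le U_t,\tag{3}$$

$$L^d_t\le\sum_be_{b,d}\,y_{b,d,t}\le U^d_t\qquad\forall d\in\mathcal D,\tag{4}$$

where $e_{b,d}\ge0$ and no lower limit exceeds its upper limit. Usually $e_{b,d}=q_b$. Minimum processing corresponds to $L^d_t>0$.

Suppose now that the destinations are a mill $P$ and an unlimited dump $W$, and that block $b$ contains $q'_b\ge0$ tons of some substance. We consider three further constraints:

$$X_t\le X_{t-1}\quad(t\ge2)\qquad\text{(flow balance)},\tag{5}$$

$$\sum_b(q'_b-\beta q_b)\,y_{b,P,t}\le0\qquad\text{(blending)},\tag{6}$$

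$$\sum_bq'_b\,y_{b,P,t}\le R_t\qquad\text{(content limit)}.\tag{7}$$

A *Lane instance* has nonnegative upper limits on mined and milled tonnage, together with (7) for $R_t\ge0$. Here the substance is the metal being sold, in the sense that

$$p_{b,P,t}-p_{b,W,t}=\pi_tq'_b-\gamma_tq_b\tag{8}$$

for a net price $\pi_t\ge0$ and a milling cost $\gamma_t\ge0$. Then $R_t$ is the refinery capacity. In Lane's problem, the clusters form a chain and are called *increments*, and the blocks of an increment are its grade classes. We add fixed costs in Section 5.3.

A schedule is *feasible* if it satisfies the side constraints of the instance. We seek a feasible schedule of maximum value.

## 3. Previous Work and Contributions of This Article

The clustered formulation is due to Bienstock and Zuckerberg (2009). Rivera Letelier et al. (2020) trace partial integrality to Gershon (1983). The earlier results closest to ours are the following.

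- Lane (1964) gives a heuristic for his problem that became standard in industry. Goycoolea et al. (2021) interpret it as approximate dynamic programming and note that it can be suboptimal. They solve the problem exactly by convex mixed-integer programming. We know of no earlier polynomial bound for an exact method.
- Johnson and Niemi (1983) show that the precedence-constrained knapsack problem is strongly NP-hard. This concerns indivisible items and orders of unbounded width.
- Under full integrality, the problem with fixed $k$ and any of (3)–(7) is polynomial by a standard argument. There are at most $(N+1)^k$ precedence-closed sets of clusters. A linear program (LP) evaluates each transition between two of them, and (5) involves only three consecutive sets. The problem is therefore a longest path problem on pairs of sets. Catalán and Canut-de-Bon (2026) prove a stochastic result of this kind, again for bounded width and items processed whole.

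We use several known ideas. Lemma 1 is a form of the substitutability of supplies in assignment and transportation problems (Shapley 1962, Nemhauser et al. 1978), which we extend to Lane's refinery. Lemma 3 is the monotonicity argument of Topkis (1978). The divide-and-conquer search in Theorem 1 is standard (see Aggarwal et al. 1987).

Our contributions are Theorems 1 and 2, summarized in Table 1. The algorithm does not discretize the state or compute a value function. It builds a list of at most $nT$ assignments of periods to clusters, one of which is optimal. The four hardness proofs share one construction, in which block values force a schedule through prescribed positions.

**Table 1.** Complexity Under Partial Integrality

| Phases | Side constraints | Complexity |
|---|---|---|
| 1 | Capacities and minimum processing, (3)–(4) | Polynomial |
| 1 | Lane's mine, mill, and refinery limits | Polynomial |
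| 2 | Mining and mill limits | NP-hard |
| 1 | Mining and mill limits, flow balance | NP-hard |
| 1 | Mining and mill limits, blending | NP-hard |
| 1 | Mining and mill limits, (7) without assumption (8) | NP-hard |

These are worst-case results, and we report no computational experiments.

## 4. Diminishing Returns Within a Period

It is convenient to make every extraction plan admissible by penalizing violations. Fix a number $M>0$, to be chosen in Section 5.2. In a capacity instance, we allow (3) and (4) to be violated at a cost of $M$ per unit. In a Lane instance, we do this only for the mining limit.

For $x\in\mathbb R^{\mathcal B}_+$, let $v_t(x)$ be the best penalized value in period $t$ when an amount $x_b$ of each block $b$ is extracted. This is a finite LP value, so $v_t$ is concave, piecewise linear, and continuous. We say that a function $v$ has *diminishing returns* if

$$v(x+x')+v(x+x'')\ \ge\ v(x+x'+x'')+v(x)\qquad\forall x,x',x''\ge0.\tag{9}$$

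We write $\wedge$ and $\vee$ for componentwise minimum and maximum.

**Lemma 1.** *In a capacity instance or a Lane instance, every $v_t$ has diminishing returns.*

**Proof.** We drop the index $t$. The penalty for (3) contributes a concave function of $\sum_bq_bx_b$, which satisfies (9). Since (9) is preserved by sums, we may ignore this term.

*Capacity instances.* Let $\phi_d(\lambda)=\max\{\lambda L^d,\lambda U^d\}$. For any load $z$,

$$-M\operatorname{dist}(z,[L^d,U^d])=\min_{|\lambda|\le M}\{\phi_d(\lambda)-\lambda z\}.$$

By LP duality, $v(x)$ is therefore the minimum over $\lambda\in[-M,M]^{\mathcal D}$ of

$$\Gamma(x,\lambda)=\sum_d\phi_d(\lambda_d)+\sum_bx_bu_b(\lambda),\qquad u_b(\lambda)=\max_d\{p_{b,d}-e_{b,d}\lambda_d\}.$$

Because $e\ge0$, we have

$$u_b(\lambda'\vee\lambda'')\le\min\{u_b(\lambda'),u_b(\lambda'')\},\qquad u_b(\lambda'\wedge\lambda'')=\max\{u_b(\lambda'),u_b(\lambda'')\}.\tag{10}$$

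Let $\lambda'$ and $\lambda''$ be minimizers for $x+x'$ and $x+x''$. Then

$$\Gamma(x+x'+x'',\lambda'\vee\lambda'')+\Gamma(x,\lambda'\wedge\lambda'')\le\Gamma(x+x',\lambda')+\Gamma(x+x'',\lambda'').$$

Indeed, the $\phi_d$ terms agree on the two sides, and (10) compares the coefficients of $x_b$, $x'_b$, and $x''_b$. This gives (9).

*Lane instances.* Blocks for which (8) is nonpositive can be dumped. Number the others $1,\dots,J$ by nonincreasing grade $g_b=q'_b/q_b$. The margins per ton of metal, $\theta_b=\pi-\gamma/g_b$, are positive and nonincreasing. With $\theta_{J+1}=0$, the gain from milling is

$$\sum_{i=1}^J(\theta_i-\theta_{i+1})\sum_{b\le i}q'_by_{b,P}.$$

Let $\psi_i(x)$ be the most metal that can be milled from blocks $1,\dots,i$ under the mill tonnage limit alone. The inner sum is at most $\min\{R,\psi_i(x)\}$. Milling the blocks in order, until the mill or the refinery is full, attains all these bounds at once. Hence,

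$$v(x)=\sum_bp_{b,W}x_b+\sum_{i=1}^J(\theta_i-\theta_{i+1})\min\{R,\psi_i(x)\}.$$

The function $\psi_i$ is nondecreasing. It satisfies (9) by the first case, applied with a penalty larger than every grade. Truncation at $R$ preserves (9), because the increment of $\min\{R,\psi_i\}$ from $x$ to $x+x'$ equals

$$\min\big\{(R-\psi_i(x))^+,\ \psi_i(x+x')-\psi_i(x)\big\},$$

and both terms are nonincreasing in $x$. □

## 5. A Polynomial Algorithm for One Phase

### 5.1. Positions and Patterns

Let the clusters be $c_1\prec\dots\prec c_n$, with $n\ge2$. By (2), the state of the mine is a *position* $s\in[0,n]$. At position $s$, the extracted fraction of a block $b\in c_j$ is

$$\chi_b(s)=\min\{1,(s-j+1)^+\}.$$

Extraction plans for the first $t$ periods correspond to the points of

$$D_t=\{s\in\mathbb R^t:0\le s_1\le\dots\le s_t\le n\}.$$

This set is closed under $\wedge$ and $\vee$. With $s_0=0$, the penalized value of a plan is

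$$\Phi_t(s)=\sum_{\tau=1}^tf_\tau(s_{\tau-1},s_\tau),\qquad f_\tau(\alpha,\alpha')=v_\tau\big(\chi(\alpha')-\chi(\alpha)\big).$$

The function $\Phi_t$ need not be concave, since rich clusters may lie below poor ones. It is, however, supermodular.

**Lemma 2.** *For all $s,s'\in D_t$, we have $\Phi_t(s\wedge s')+\Phi_t(s\vee s')\ge\Phi_t(s)+\Phi_t(s')$.*

**Proof.** It suffices to treat each $f_\tau$. If the pairs $(s_{\tau-1},s_\tau)$ and $(s'_{\tau-1},s'_\tau)$ are comparable, equality holds. Otherwise, they are $(\alpha_1,\alpha_4)$ and $(\alpha_2,\alpha_3)$ with $\alpha_1<\alpha_2\le\alpha_3<\alpha_4$, and we need

$$f_\tau(\alpha_1,\alpha_3)+f_\tau(\alpha_2,\alpha_4)\ge f_\tau(\alpha_1,\alpha_4)+f_\tau(\alpha_2,\alpha_3).$$

This is (9) with $x=\chi(\alpha_3)-\chi(\alpha_2)$, $x'=\chi(\alpha_2)-\chi(\alpha_1)$, and $x''=\chi(\alpha_4)-\chi(\alpha_3)$. □

For $\sigma\in[0,n]$, let $S_t(\sigma)$ be the set of maximizers of $\Phi_t$ over $\{s\in D_t:s_t=\sigma\}$. It is nonempty and compact.

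**Lemma 3.** *The set $S_t(\sigma)$ has a least element $s^t(\sigma)$. Moreover,*

- *$s^t(\sigma)$ is nondecreasing in $\sigma$; and*
- *the first $t$ coordinates of $s^{t+1}(\sigma)$ equal $s^t(\sigma')$ for some $\sigma'$.*

**Proof.** Let $\sigma\le\sigma'$, $s\in S_t(\sigma)$, and $s'\in S_t(\sigma')$. The plans $s\wedge s'$ and $s\vee s'$ end at $\sigma$ and $\sigma'$, so they are no better than $s$ and $s'$, respectively. By Lemma 2, both are optimal.

Taking $\sigma=\sigma'$ shows that $S_t(\sigma)$ is closed under $\wedge$. A member with minimum coordinate sum is therefore least. For $\sigma\le\sigma'$, we obtain $s^t(\sigma)\le s^t(\sigma)\wedge s^t(\sigma')\le s^t(\sigma')$.

Finally, let $\sigma'$ be coordinate $t$ of $s^{t+1}(\sigma)$. The first $t$ coordinates must form a member of $S_t(\sigma')$. Replacing them by $s^t(\sigma')$ preserves optimality and increases no coordinate, so it changes nothing. □

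A *pattern* is a vector $\ell\in\{1,\dots,n\}^t$. It specifies the cluster in which each period ends, and it defines the region

$$\operatorname{Box}(\ell)=\{s\in D_t:\ell_\tau-1\le s_\tau\le\ell_\tau\ \ \forall\tau\}.$$

On this region, each $\chi(s_\tau)$ is affine. Maximizing $\Phi_t$ over it is thus an LP of polynomial size in $s$, $y$, and nonnegative variables measuring the violations. The difficulty is that there are exponentially many patterns.

Define $\kappa(s)_\tau=\max\{1,\lceil s_\tau\rceil\}$. The map $\kappa$ is nondecreasing, and $\kappa(s)$ is the least pattern whose box contains $s$.

### 5.2. The Algorithm

By Lemma 3, the patterns $\kappa(s^t(\sigma))$ form a chain as $\sigma$ varies. Algorithm 1 maintains a chain $\mathcal K_t$ that contains them all, although it examines only integer values of $\sigma$. For a pattern $\ell$ of length $t$ and $j\in\{0,\dots,n\}$, let

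$$\Psi_t(\ell,j)=\max\{\Phi_{t+1}(s,j):s\in\operatorname{Box}(\ell),\ s_t\le j\},$$

with value $-\infty$ if the set is empty. Evaluating $\Psi_t$ takes one LP.

**Algorithm 1** (One-Phase Scheduling)

1. Let $\mathcal K_0$ consist of the empty pattern.
2. For $t=0,\dots,T-1$:
   - for $j=0,\dots,n$, let $\ell^j$ be the least maximizer of $\Psi_t(\cdot,j)$ in $\mathcal K_t$;
   - set $\mathcal K_{t+1}=\{(\ell,j):1\le j\le n,\ \ell\in\mathcal K_t,\ \ell^{j-1}\le\ell\le\ell^j\}$.
3. For each $\ell\in\mathcal K_T$, maximize $\Phi_T$ over $\operatorname{Box}(\ell)$. Return an optimal vertex of the best of these LPs.

**Lemma 4.** *For $t=1,\dots,T$, the set $\mathcal K_t$ is a chain of at most $1+t(n-1)$ patterns, and it contains $\kappa(s^t(\sigma))$ for every $\sigma\in[0,n]$. In each iteration, $\ell^0\le\dots\le\ell^n$.*

**Proof.** We have $\mathcal K_1=\{1,\dots,n\}$. Assume the claim for $\mathcal K_t$. Let $k(\sigma)$ be the image under $\kappa$ of the first $t$ coordinates of $s^{t+1}(\sigma)$. By Lemma 3, $k(\sigma)$ lies in $\mathcal K_t$ and is nondecreasing in $\sigma$.

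We first show that $\ell^j=k(j)$. The pattern $k(j)$ maximizes $\Psi_t(\cdot,j)$, because it attains the best value of any plan ending at $j$. If $\ell$ is another maximizer, then $(s,j)\in S_{t+1}(j)$ for some $s\in\operatorname{Box}(\ell)$. Thus $(s,j)\ge s^{t+1}(j)$, and so $\ell\ge\kappa(s)\ge k(j)$.

It follows that $\ell^0\le\dots\le\ell^n$, which makes $\mathcal K_{t+1}$ a chain. If $i_j$ is the rank of $\ell^j$ in $\mathcal K_t$, then

$$|\mathcal K_{t+1}|=\sum_{j=1}^n(i_j-i_{j-1}+1)\le|\mathcal K_t|+n-1.$$

Finally, take any $\sigma$, and let $j=\max\{1,\lceil\sigma\rceil\}$. Since $j-1\le\sigma\le j$, we have $\ell^{j-1}\le k(\sigma)\le\ell^j$. Hence $\kappa(s^{t+1}(\sigma))=(k(\sigma),j)$ lies in $\mathcal K_{t+1}$. □

**Theorem 1.** *Consider a capacity instance or a Lane instance whose $n\ge2$ clusters form a chain. Under partial integrality, one can find an optimal schedule, or prove infeasibility, by solving $O(nT^2\log n)$ linear programs of polynomial size.*

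**Proof.** Some maximizer of $\Phi_T$ has the form $s^T(\sigma)$. By Lemma 4, Algorithm 1 therefore solves the penalized problem.

To find $\ell^0,\dots,\ell^n$, first scan $\mathcal K_t$ for the median index $j$. Then recurse, searching only patterns $\ell\le\ell^j$ for smaller indices and only patterns $\ell\ge\ell^j$ for larger ones. There are $O(\log n)$ levels of recursion, each with $O(|\mathcal K_t|+n)=O(nT)$ evaluations. This gives the stated count.

It remains to choose $M$. The constraints of the LPs in Step 3 do not involve $M$, and their size is polynomially bounded uniformly over all patterns. By the standard bound on the size of vertices (Schrijver 1986, Chapter 10), we can compute $\eta>0$ of polynomial size such that the total violation at any vertex is either zero or at least $\eta$. Let $\bar p=\sum|p_{b,d,t}|$ and $M=(2\bar p+1)/\eta$.

If the returned vertex has no violation, it is optimal for the original problem. Otherwise, its penalized value is less than $-\bar p$. Every feasible schedule has value at least $-\bar p$, so none exists. □

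### 5.3. Two Extensions

Lane's model also charges a fixed cost for each period of operation, and it allows the mine to close partway through a period.

**Corollary 1.** *A one-phase Lane instance remains polynomially solvable with the following additions. The planner chooses a last period $T'\le T$ and a fraction $\alpha\in[0,1]$. Each period up to $T'$ incurs a given fixed cost. The capacities and fixed cost of period $T'$ are multiplied by $\alpha$.*

**Proof.** Enumerate $T'$, so that the fixed costs of earlier periods are constant. In an optimal solution of the penalized problem, we may replace the first $T'-1$ positions by $s^{T'-1}(s_{T'-1})$. It therefore suffices to solve one LP, with $\alpha$ as an extra variable, for each pattern in $\mathcal K_{T'-1}\times\{1,\dots,n\}$. Choose $M$ as before, using the vertex bound for these LPs. □

For mines with several phases, we obtain an exact neighborhood search. It extends the optimize-destinations step of Rivera Letelier et al. (2020), which keeps all extraction decisions fixed.

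**Corollary 2.** *Consider a capacity instance or a Lane instance with any precedence order, a feasible schedule, and a chain $\mathcal C'$ of clusters, such as a phase. Fix the extraction of all clusters outside $\mathcal C'$. The extraction of $\mathcal C'$ and the destinations of all blocks can be jointly optimized in polynomial time.*

**Proof.** The fixed clusters add a nonnegative constant vector to the argument of $v_t$, which preserves (9). Condition (2) between $\mathcal C'$ and the fixed clusters amounts to a lower and an upper bound on each position $s_t$. Penalize violations of these bounds within $f_t$. The new term is concave, piecewise linear, and depends only on $s_t$. Lemmas 2–4 and the proof of Theorem 1 thus apply unchanged. □

## 6. Hardness

The decision version of the problem asks for a feasible schedule whose value is at least a given threshold.

**Theorem 2.** *Fix a rational discount rate $r>0$. Consider instances with a mill and an unlimited dump, values $p_{b,d,t}=p_{b,d}/(1+r)^t$, constant upper limits on mined and milled tonnage, and no lower limits. Under partial integrality, the decision problem is NP-complete in each of the following cases:*

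- *(a) two phases and no other side constraints;*
- *(b) one phase with flow balance (5);*
- *(c) one phase with blending (6);*
- *(d) one phase with a constant content limit (7).*

*This holds even if the tonnages, contents, capacities, and values $p_{b,d}$ are fractions with numerators and denominators written in unary.*

For membership in NP, guess which clusters have been started by each period. Then (2) becomes a set of linear equations, and an LP remains.

We reduce from PARTITION: given positive rationals $a_1,\dots,a_m$, decide whether $\sum_i\varepsilon_ia_i=0$ for some signs $\varepsilon_i\in\{-1,1\}$. This problem is NP-complete even when numerators and denominators are written in unary (Wojtczak 2018, Theorem 5). Throughout, let

$$A=\Big\lceil\sum_ia_i\Big\rceil,\qquad U=30Am^2,\qquad\delta=\frac1{1+r}.$$

The mining limit is $U$ in every period.

### 6.1. A Common Construction

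Each of the reductions (a)–(c) specifies the following ingredients.

- *Target sets* $Z_t\subseteq((t-1)U,tU]$ for $t=1,\dots,T$. Each is a union of one or two closed intervals, possibly points. The last is a single point, $Z_T=\{H\}$.
- A continuous piecewise linear function $E$ on $[0,H]$, with $E(0)=0$ and slopes in $[-1,1]$. It is zero in (a) and (b).
- At most one *selected* side constraint in each period.

The *main phase* has tonnage $H$. We identify it with $[0,H]$, and its clusters with consecutive subintervals. Let $h_t$ be the tonnage removed from it by the end of period $t$, with $h_0=0$.

Values are defined by a continuous piecewise linear function $F$ with $F(0)=0$, constructed below. Let $K$ be the least positive integer that bounds the slopes of $F$ from above. A cluster $[h,h']$ of length $\Delta=h'-h$ consists of two blocks:

| Block | $q_b$ | $q'_b$ | Value at mill | Value at dump |
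|---|---|---|---|---|
| Ore | $\Delta/2$ | $(\Delta+E(h')-E(h))/4$ | $K\Delta$ | $0$ |
| Barren | $\Delta/2$ | $\Delta/4$ | $F(h')-F(h)-K\Delta$ | same as at mill |

We take $\beta=1/2$, so barren blocks have coefficient zero in (6).

In case (a), there is also an *auxiliary phase* made entirely of ore, worth $1$ per ton at the mill and $-1$ per ton at the dump. In that case, every period selects either its mining limit or its mill limit.

Let $\mathrm{sl}_t$ be the slack of the constraint selected in period $t$. It is negative if the constraint is violated, and zero if none is selected. For a schedule, define

$$\Lambda=\text{value}+\sum_t\delta^t\,\mathrm{sl}_t.$$

Call a schedule *conforming* if $h_t\in Z_t$ for all $t$, no ore is dumped, and no barren material is milled in a period whose mill limit is selected.

**Lemma 5.** *One can compute $F$, the clusters, and a number $V$ in polynomial time with the following property. Every schedule obeying the mining limits has $\Lambda\le V$, with equality if and only if it is conforming. Consequently, a feasible schedule has value at least $V$ if and only if it is conforming and all selected constraints are tight.*

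**Proof.** We cut $[0,H]$ into clusters at the breakpoints of $E$ and $F$ and at the multiples of $U$.

Redirecting a ton of ore from the dump to the mill in period $t$ gains at least $2\delta^t$ and lowers $\mathrm{sl}_t$ by at most $1$. It therefore strictly increases $\Lambda$. Redirecting barren material to the dump strictly increases $\Lambda$ if the mill limit is selected, and has no effect otherwise. It thus suffices to consider schedules that mill exactly the ore.

For these schedules, a ton of auxiliary ore adds $\delta^t$ to the value and subtracts $1$ from $\mathrm{sl}_t$, so it drops out of $\Lambda$. Apart from this contribution, each selected slack is one of

$$U-(h_t-h_{t-1}),\qquad U^P-\frac{h_t-h_{t-1}}2,\qquad2h_{t-1}-h_t-h_{t-2},\qquad\frac{E(h_{t-1})-E(h_t)}4,$$

where $U^P$ is the mill limit. The main phase yields

$$\sum_t\delta^t\big(F(h_t)-F(h_{t-1})\big)=\sum_t\omega_tF(h_t),$$

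where $\omega_t=\delta^t-\delta^{t+1}$ for $t<T$ and $\omega_T=\delta^T$. All $\omega_t$ are positive. Collecting terms,

$$\Lambda=\Lambda_0+\sum_t\omega_t\big(F(h_t)-G_t(h_t)\big).\tag{11}$$

Here $\Lambda_0$ is a constant and $G_t(h)$ is a linear combination of $h$ and $E(h)$. Neither depends on $F$.

We now define $F$ from left to right. Suppose that it is defined on $[0,(t-1)U]$, and let $\nu_t$ be the least integer exceeding the maximum of $F-G_t$ on that interval. Extend $F$ continuously so that $F-G_t$ is linear on $[(t-1)U,\min Z_t]$ and

$$F(h)-G_t(h)=\nu_t-\operatorname{dist}(h,Z_t)\qquad\text{for }\min Z_t\le h\le\min\{tU,H\}.$$

On $[0,\min\{tU,H\}]$, the function $F-G_t$ then has maximum $\nu_t$, attained exactly on $Z_t$. The mining limits imply $h_t\le tU$. By (11), the first claim holds with $V=\Lambda_0+\sum_t\omega_t\nu_t$. The second follows because feasible schedules have nonnegative slacks.

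It remains to bound the numbers. The coefficients of $G_t$ come from a finite set depending only on $r$, so $|\nu_t|=O(T^2U)$. In each reduction below, there are $O(T)$ clusters. Their endpoints, and the values of $E$ and $F$ there, are obtained by a bounded number of arithmetic operations on $r$, the $a_i$, and integers bounded by a polynomial in $A$ and $m$. The block data therefore have polynomial unary length whenever the $a_i$ are given in unary. The threshold $V$ has polynomial binary length. □

### 6.2. Two Phases

Here the mill and the mining fleet take turns being the bottleneck. Each choice made in the main phase changes the capacity left for the auxiliary phase, whose position records the sum of these changes.

**Proof of Theorem 2(a).** Let $T=2m$ and $U^P=U/2+2A$. Select the mill limit in odd periods and the mining limit in even periods. For $i=1,\dots,m$, set

$$Z_{2i-1}=\{(i-1)(2U-8A)+U-6A\pm2a_i\},\qquad Z_{2i}=\{i(2U-8A)\}.$$

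Every $z\in Z_t$ satisfies $4A\le tU-z\le8Am<U$, as required.

The main phase is Phase 2, and we let $N$ be its number of clusters. The auxiliary phase is Phase 1. It has total tonnage $7Am$ and $N$ clusters, of which the first $N-1$ weigh $1/N$ each.

A conforming schedule chooses a sign $\varepsilon_i$ in each $Z_{2i-1}$. Its main phase advances by $U-6A+2\varepsilon_ia_i$ in period $2i-1$ and by $U-2A-2\varepsilon_ia_i$ in period $2i$. The selected constraints are tight exactly when the auxiliary tonnages mined are

$$u_{2i-1}=5A-\varepsilon_ia_i,\qquad u_{2i}=2A+2\varepsilon_ia_i.\tag{12}$$

Suppose that a feasible schedule has value at least $V$. By Lemma 5, it satisfies (12) and $h_T=H$. The last cluster of Phase 2 is thus extracted, which requires all of Phase 1. Hence,

$$7Am=\sum_tu_t=7Am+\sum_i\varepsilon_ia_i,$$

and the signs solve PARTITION.

Conversely, given such signs, use the corresponding $h_t$ and the nonnegative tonnages (12), and mill exactly the ore. The tonnage mined in period $2i-1$ is $U-A+\varepsilon_ia_i\le U$. The tonnage milled in period $2i$ is $U/2+A+\varepsilon_ia_i\le U^P$.

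The precedences between the phases also hold. Since $u_1\ge4A>1$, the first $N-1$ clusters of Phase 1 are finished in period 1. Its last cluster is finished by period $T$. The last cluster of Phase 2 begins at or after $(T-1)U\ge h_{T-1}$, so it is untouched before period $T$. The schedule is therefore feasible, and by Lemma 5 it has value $V$. □

The proof also works if the auxiliary phase is a single cluster that precedes only the last main cluster. Thus, adding one cluster to a chain already makes capacity instances NP-hard.

### 6.3. Flow Balance

**Proof of Theorem 2(b).** Let $T=2m$ and $U^P=U$. Select (5) in even periods. Put $H_t=\sum_{\tau\le t}(U-6A\lceil\tau/2\rceil)$ and

$$Z_{2i-1}=\{H_{2i-1}\pm a_i\},\qquad Z_{2i}=[H_{2i}-2A,H_{2i}+2A]\quad(i<m),\qquad Z_T=\{H_T\}.$$

These sets lie in the required ranges, since $6A\le tU-H_t\le6Am(m+1)$.

For a conforming schedule, let $d_t=h_t-H_t$, and define signs by $d_{2i-1}=(-1)^i\varepsilon_ia_i$. Constraint (5) is tight in period $2i$ exactly when $d_{2i}=2d_{2i-1}-d_{2i-2}$. As $d_0=0$, all selected constraints are tight exactly when

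$$d_{2i}=2(-1)^i\sum_{j\le i}\varepsilon_ja_j\qquad(i=1,\dots,m).\tag{13}$$

Since $d_T=0$, a feasible schedule of value at least $V$ yields a solution of PARTITION.

Conversely, given a solution, define $d$ by these formulas and mill exactly the ore. Then $|d_{2i}|\le2A$ and $d_T=0$, so $h_t\in Z_t$ for all $t$. Each $X_t$ is within $3A$ of $U-6A\lceil t/2\rceil$. Therefore $0<X_t\le U$ and

$$X_{2i+1}\le U-6Ai-3A\le X_{2i}.$$

The schedule is feasible and has value $V$. □

### 6.4. Blending and Content Limits

**Proof of Theorem 2(c).** Let $T=2m+1$ and $U^P=U$. Select (6) in odd periods and the mining limit in even periods. Put $H_t=tU-6A\lceil t/2\rceil$, $Z_T=\{H_T\}$, and

$$Z_t=\{H_t+2A\varepsilon+\xi:\ \varepsilon\in\{-1,1\},\ |\xi|\le A\}\qquad(t<T).$$

These sets lie in the required ranges, and a point of $Z_t$ determines $(\varepsilon,\xi)$ uniquely. Define $E(0)=0$, $E(H_T)=-mA$, and

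$$E(H_t+2A\varepsilon+\xi)=\begin{cases}\xi-(i-1)A,&t=2i-1,\\ \xi+\varepsilon a_i-iA,&t=2i,\end{cases}\qquad(i=1,\dots,m).$$

Interpolate linearly elsewhere. The two intervals of $Z_t$ are $2A$ apart, and $E$ changes by at most $2A$ between them. Every other gap has length at least $U-12A\ge18A$, and $E$ changes across it by at most $4A$. All slopes thus lie in $[-1,1]$.

Consider a conforming schedule. The mining limit is tight in period $2i$ exactly when $h_{2i-1}$ and $h_{2i}$ have the same pair, which we call $(\varepsilon_i,\xi_i)$. Constraint (6) reads $E(h_t)\le E(h_{t-1})$. Given equal pairs, it is tight in all odd periods exactly when

$$\xi_1=0,\qquad\xi_{i+1}=\xi_i+\varepsilon_ia_i\quad(i<m),\qquad\xi_m+\varepsilon_ma_m=0.\tag{14}$$

A feasible schedule of value at least $V$ therefore yields a solution of PARTITION.

Conversely, a solution defines numbers $\xi_i$ by (14), with $|\xi_i|\le A$. Take the corresponding positions and mill exactly the ore. Constraint (6) holds in even periods, since $E(h_{2i})-E(h_{2i-1})=\varepsilon_ia_i-A\le0$. In every period, $U-12A\le X_t\le U$. The schedule is feasible and has value $V$. □

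When the mill is full, a content limit acts as a blending constraint. This gives the last case.

**Proof of Theorem 2(d).** Modify the instance of (c) as follows. Delete (6), set $U^P=U/2$, impose (7) with $R_t=U/4$, and raise each $p_{b,P}$ by $q_b$. The new threshold is $V'=V+\sum_t\delta^tU/2$.

Take a feasible schedule of the new instance, and let $\rho_t\ge0$ be its unused mill capacity. By (7), its slack in the deleted constraint (6) is at least $-\rho_t/2$. The inequality $\Lambda\le V$ of Lemma 5 then bounds its old value by $V+\sum_t\delta^t\rho_t/2$. Its new value equals its old value plus $\sum_t\delta^t(U/2-\rho_t)$, and so is at most

$$V'-\tfrac12\sum_t\delta^t\rho_t.$$

If the new value is at least $V'$, then every $\rho_t$ is zero. The schedule is then feasible for (c), with old value at least $V$, and PARTITION has a solution.

Conversely, the schedule constructed in (c) has $U/2\le X_t\le U$, and half of the material mined is ore. We can thus fill the mill to exactly $U/2$ with barren material. This changes neither the old value nor the left side of (6). With the mill full, (6) implies (7), and the new value is $V'$. □

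Case (d) shows that assumption (8) cannot be dropped from Theorem 1 unless P = NP. A limit on the metal that determines the value of the ore is tractable, whereas the same limit on an unrelated contaminant is not.

Two questions remain open. First, the unary statement in Theorem 2 uses fractions with many different denominators, so it does not exclude a pseudopolynomial algorithm for integer data. Second, case (a) uses both a mining limit and a mill limit, and we have not classified two-phase instances with only one of them.
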